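# Block-Partitioned Optimization of the Regularized Risk Scales as $p^{3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The DSO algorithm of Matsushima et al. minimizes a regularized risk on $p$ processors by cutting the data matrix into $p\times p$ blocks and giving each processor one block at a time. It scales linearly in $p$, but it converges slowly. We show that this design cannot scale linearly at the speed of accelerated serial solvers. For ridge regression with condition number $\kappa\gtrsim\sqrt p$, every method in which each processor multiplies by one block per inner iteration needs $\Omega(\sqrt\kappa/p^{1/4})$ epochs to halve the error. The bound allows randomized, adaptive schedules and free communication, and makes no span assumption. We also give a matching algorithm, improving on the $O(\sqrt\kappa)$ epochs of earlier methods. Since a serial solver needs only $O(1+\sqrt{\kappa/p})$ passes, the best possible speed-up over its guarantee is of order $p^{3/4}$ for large $\kappa$.

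## 1 Introduction

A linear model is commonly fitted to examples $x_i\in\mathbb R^d$ with labels $y_i$ by minimizing
$$
P(w)=\lambda\sum_{j=1}^d\phi_j(w_j)+\frac1m\sum_{i=1}^m\ell(\langle w,x_i\rangle,y_i). \tag{1}
$$
Support vector machines, logistic regression and ridge regression all have this form.

Matsushima et al. [1] observed that each term of the saddle-point form of (1) involves one example and one feature. Their distributed stochastic optimization (DSO) algorithm therefore splits both the examples and the features into $p$ groups. In an *inner iteration*, each processor works on its own examples and one group of features. The feature groups rotate on a ring, and $p$ inner iterations form an *epoch*. They bound the duality gap after $T$ epochs by $O(1/\sqrt T)$, independently of $p$, and conclude that DSO scales linearly until communication dominates.

This compares DSO with itself on one processor, and much faster serial methods are now available. On smooth problems with condition number $\kappa$, a serial method using the same blocks halves the error in $O(1+\sqrt{\kappa/p})$ passes [2]. Accelerated batch methods and the accelerated successors of DSO [3] guarantee only about $\sqrt\kappa$ epochs in the worst case. Could better updates and a better schedule recover the serial guarantee?

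We settle this question for ridge regression. Our contributions are the following.

- We prove that $\Omega(\sqrt\kappa/p^{1/4})$ epochs are necessary for all randomized methods based on block products, under any schedule (Theorem 1).
- We give an algorithm that attains this bound up to a constant factor, with the same order of work and communication per inner iteration as DSO (Theorem 2).
- We show that entrywise methods on the ring, including DSO with arbitrary step sizes, need $\Omega(\sqrt\kappa)$ epochs (Proposition 3).

## 2 Formalizing Block Methods

Let $X_q$ and $y_q$ be the data and labels of processor $q$. Let $X^{(q,r)}$ consist of the columns of $X_q$ in feature group $r$. After multiplying data and labels by $\sqrt{p/m}$, ridge regression reads
$$
P(w)=\frac\lambda2\|w\|^2+\frac1{2p}\sum_{q=1}^p\|X_qw-y_q\|^2 .
$$
Put $H_q=X_q^\top X_q$, $H=\frac1p\sum_qH_q$ and $b=\frac1p\sum_qX_q^\top y_q$. Then
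$$
f(w):=P(w)-P(0)=\tfrac12w^\top(H+\lambda I)w-\langle b,w\rangle . \tag{2}
$$

Matrix norms are spectral unless marked otherwise. An instance is *admissible* if $\|X_q\|\le1$ for every $q$, that is, if the average loss on each processor is 1-smooth. We write $\kappa=1/\lambda$. The *error* of $w$ is $P(w)-\min P$. A method *halves the error* if the expected error of its output is at most half that of $w=0$.

A **block method** knows $\lambda$, the labels and the partition. In each inner iteration, every processor $q$ selects one block $X^{(q,r)}$ and computes products of vectors with this block or its transpose. All results are shared instantly. The blocks, the vectors and the output may be arbitrary measurable functions of earlier results and a random seed.

A processor may compute many adaptive products in one inner iteration, and several processors may select the same feature group. We require only a bound $Q$ on the total number of products. Some such bound is needed, because $d/p$ products reveal a whole block. Batch first-order methods, blockwise descent–ascent and DSCOVR [3] are all block methods.

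The original DSO sweeps through a block entry by entry, which is not a dimension-independent number of products. We treat it separately. An **entrywise ring method** follows the rotation of [1] and keeps an arbitrary state, initially zero, for every example and feature. It may process the nonzero entries of its active blocks any number of times. Processing $(i,j)$ changes only the states of $i$ and $j$, and leaves them at zero if both are zero and $y_i=0$. The output vanishes on features whose state has always been zero. DSO started at zero belongs to this class, with any step sizes and any averaging.

### 2.1 Serial Optimization

Regard the losses of the $p$ processors as the components of a finite sum. An accelerated variance-reduced method halves the error with $O(p+\sqrt{p\kappa})$ component gradients [2]. Each costs $2p$ block products, so the total is $O(1+\sqrt{\kappa/p})$ passes over the $p^2$ blocks. This is our serial benchmark.

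## 3 Limits of Parallelization

We first give the intuition. In $p$ block visits, the serial method can read every feature of one processor's examples. In the same number of visits, a parallel method reads a few features of every example. We construct data whose noise cancels in complete inner products but survives in partial ones.

During a small fraction of an epoch, a parallel method then sees about $pn$ noisy samples of an $n$-dimensional signal. A signal of variance below $p^{-1/2}$ is hidden by their sampling fluctuations. We build a chain out of such weak signals. Its condition number is of order $\kappa/\sqrt p$, so it can have about $\sqrt\kappa/p^{1/4}$ links, and a method crosses only a constant number of links per epoch.

Formally, let $p\ge200$ and set
$$
\beta^2=\frac1{2000\sqrt p},\qquad \gamma=\frac{\beta^2}{144},\qquad N=\Big\lfloor\tfrac14\sqrt{\gamma\kappa}\Big\rfloor,\qquad h=6pQ .
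$$
Let $n=80N^9(h+p^2)$, $D=100n$ and $M=pD$. The features form *layers* $0,\dots,N$ of size $D$, and each layer is split evenly among the feature groups.

Fix a matrix $B\in\mathbb R^{D\times n}$ with orthonormal, well-spread columns, as supplied by Lemma 5. Put $\Lambda=I-BB^\top$. For $l=1,\dots,N$, draw standard Gaussian matrices $Z_l,Z_l'\in\mathbb R^{M\times D}$ and $G_l\in\mathbb R^{M\times n}$, and a Haar rotation $R_l\in SO(n)$, all independently. We call this quadruple *link $l$*. It defines
$$
L_l=\big[\;Z_l\Lambda+\beta G_lB^\top,\quad Z_l'\Lambda-\beta G_lR_l^\top B^\top\;\big], \tag{3}
$$
whose two halves act on layers $l-1$ and $l$. Every processor receives $D$ of the rows of $L_l/(6\sqrt D)$, with label zero.

Fix a unit vector $u_0\in\mathbb R^n$ and let $u_l=R_lu_{l-1}$. Let $\psi_l\in\mathbb R^d$ equal $Bu_l$ on layer $l$ and zero elsewhere. Every processor receives one further example $\sqrt\lambda\,\psi_0$, with label $1/\sqrt\lambda$. The vector $\sum_l\psi_l$ is orthogonal to all rows of (3), and we will see that a good solution must correlate with $\psi_N$.

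### 3.1 A Matching Algorithm

Let $\Pi_r$ be the coordinate projection onto feature group $r$. Draw independent uniform permutations $\pi_1,\dots,\pi_\tau,\pi'_1,\dots,\pi'_\tau$ of $\{1,\dots,p\}$, and set
$$
\widehat H=\frac1p\sum_qC_q'H_qC_q,\qquad C_q=\frac p\tau\sum_{k=1}^\tau\Pi_{\pi_k(q)},\qquad C'_q=\frac p\tau\sum_{k=1}^\tau\Pi_{\pi'_k(q)} . \tag{4}
$$
Applying $\widehat H$ to $v$ takes $2\tau$ inner iterations. Processor $q$ first accumulates $X_qC_qv$, and then multiplies the result by the transposed blocks. If $\tau\ge p$, we instead take $\widehat H=H$, at a cost of $2p$ inner iterations.

The error of this estimate is $O(\sqrt p/\tau)\|v\|$. It is therefore accurate enough for regularization $\mu$ once $\tau\approx\sqrt p/\mu$. Algorithm 1 uses problems with larger $\mu$, which are cheaper, to precondition those with smaller $\mu$.

> **Algorithm 1.** $\mathrm{Solve}(\mu,b)$ approximates $(H+\mu I)^{-1}b$.
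>
> 1. If $\mu\ge1$, return $b/(1+\mu)$.
> 2. Set $K=p^{-1/2}/\mu$ if $\mu<p^{-1/2}$, and $K=110^2$ otherwise.
> 3. Set $\rho=1/(18\sqrt K)$, $\tau=\lceil20\sqrt{6p}/\mu\rceil$ and $w=z=0$.
> 4. Repeat $\lceil3/\rho\rceil$ times, with fresh randomness:
>    - $v\leftarrow(w+\rho z)/(1+\rho)$
>    - $g\leftarrow\mathrm{Solve}(K\mu,\ \widehat Hv+\mu v-b)$
>    - $w\leftarrow v-g/9$ and $z\leftarrow(1-\rho)z+\rho v-2K\rho g$
> 5. Return $w$.

The full method computes $b$ in one epoch and starts from $w=0$. It then repeats
$$
w\leftarrow w+\mathrm{Solve}\big(\lambda,\ b-(H+\lambda I)w\big), \tag{5}
$$
using an exact product with $H$ in the argument.

As in DSO, the active blocks never share a row or column. In each inner iteration, a processor computes one block product and exchanges $O(d/p)$ numbers. The recursion has depth $O(\log p)$, so a processor stores $O((m+d\log p)/p)$ numbers besides its data.

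### 3.2 Convergence Analysis

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Let $p\ge200$, $\kappa\ge C\sqrt p$ and $Q\ge1$. There are dimensions $m,d\le Q\cdot\mathrm{poly}(p,\kappa)$ with the following property. Any block method that uses at most $Q$ products, and halves the error on every admissible instance of this size, needs at least*
$$
c\,\frac{\sqrt\kappa}{p^{1/4}}
$$
*epochs in the worst case.*

**Theorem 2.** *Let $p\ge2$ and $0<\epsilon\le\frac12$. On every admissible instance, iteration (5) reduces the expected error to $\epsilon$ times its initial value within*
$$
C\Big(1+\frac{\sqrt\kappa}{p^{1/4}}\Big)\log\frac1\epsilon
$$
*epochs.*

**Proposition 3.** *For even $p$ and $\kappa\ge C$, there is an admissible instance on which every entrywise ring method needs $c\sqrt\kappa$ epochs to halve the error.*

The proofs are in Appendix A.

To interpret these results, we use the cost model of [1]. Let $|\Omega|$ be the number of nonzero entries, $T_{\rm u}$ the time to process one entry, and $T_{\rm c}$ the time to transmit $w$. With balanced blocks, an epoch takes time $|\Omega|T_{\rm u}/p+T_{\rm c}$. Both hard instances are balanced, up to one row per block. For $\kappa\ge Cp$ and $T_{\rm c}=0$, we obtain the following comparison.

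| Method | Passes or epochs to halve the error | Speed-up over the serial guarantee |
|---|---|---|
| Serial [2] | $O(\sqrt\kappa/p^{1/2})$ | $1$ |
| Any entrywise ring method | $\Omega(\sqrt\kappa)$ | $O(p^{1/2})$ |
| Best block method | $\Theta(\sqrt\kappa/p^{1/4})$ | $\Theta(p^{3/4})$ |

Thus a factor $p^{1/4}$ is lost even with balanced loads and free communication.

Shuffling the features beforehand does not avoid the loss. The only property of the feature partition used in Theorem 1 is that no group holds more than $2D/p$ features of a layer. A uniformly random partition has this property with overwhelming probability.

## 4 Related Work

The closest algorithmic work is DSCOVR, by Xiao et al. [3], which adds variance reduction and acceleration to the design of [1]. In our notation, its spectral-norm guarantee is $1+\sqrt\kappa\max_{q,r}\|X^{(q,r)}\|$ passes, up to logarithms. This is good when the blocks have small norm, but it is of order $\sqrt\kappa$ in the worst case.

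Existing lower bounds for convex problems count either total work or communication rounds. Bounds on work, such as those of Woodworth and Srebro [4], cannot exceed the serial benchmark. Arjevani and Shamir [5] let each machine use all its data in a round and impose a span condition. Dereziński et al. [6] and Shamir [7] give tight randomized bounds for products with an entire matrix. None of these separates parallel from serial access to the same blocks.

Closest in spirit is Tyurin [8], who proves limited scalability when workers receive few coordinates at a time. That result concerns nonconvex functions, zero-respecting algorithms and random sparsification. Its hard function multiplies several coordinates together, a device that is unavailable for convex quadratics.

Our proofs use several known ideas. The chain follows Nesterov [9]. Proposition 3 adapts the alternating chains of [4, 5] and of Eichner et al. [10]. Conditioning random matrices on adaptive products is standard [7, 11]. The matrix $B$ obeys an uncertainty principle of the kind studied in [12], and $p^{-1/2}$ is the scale of the spiked covariance threshold [13]. To our knowledge, the construction (3) and its analysis are new.

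For the upper bound, the observation that compression of the model can average out across workers on quadratics appears in [14, 15]. Our recursion is in the tradition of recursive preconditioning [16] and Catalyst [17]. Each level is analyzed as accelerated SGD under a growth condition, following Vaswani et al. [18].

## 5 Discussion and Conclusion

We determined, up to constants, the number of epochs that block methods need to halve the error in ridge regression. Leaving the ring saves a factor $p^{1/4}$ over entrywise ring methods. A second factor $p^{1/4}$ separates the result from linear scaling, and no block method can remove it.

The lower bound applies to every class of regularized risks that contains ridge regression. Whether it can be attained for other smooth losses remains open, because (4) relies on linearity. We have not shown that the factor $\log(1/\epsilon)$ is necessary, and we have not optimized constants. Finally, our bounds are in terms of the smoothness of the local losses. Stronger assumptions, such as unit-norm examples, may permit faster methods.

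## A Proofs

We write $\Pi_{\mathcal U}$ for the orthogonal projection onto a subspace $\mathcal U$. A random vector $\xi$ is *$\nu$-subgaussian* if $\mathbb Ee^{\langle x,\xi\rangle}\le e^{\nu\|x\|^2/2}$ for all $x$. We use three standard facts.

**(F1)** [19] For an $a\times a'$ standard Gaussian matrix, $\sigma_{\max}>\sqrt a+\sqrt{a'}+t$ has probability at most $e^{-t^2/2}$. If $a\ge a'$, so does $\sigma_{\min}<\sqrt a-\sqrt{a'}-t$.

**(F2)** [20, Sections 2.3 and 4.4, Appendix F] Suppose a probability measure $e^{-\Psi}d\mathrm{vol}$ on a compact connected manifold satisfies $\mathrm{Ric}+\mathrm{Hess}\,\Psi\succeq1/\nu$. Then every centered 1-Lipschitz function is $\nu$-subgaussian. With the Frobenius metric, $SO(k)$ has $\mathrm{Ric}=(k-2)/4$.

**(F3)** [21] For vectors $a_{qr}$ and a uniform permutation $\pi$, the total variance of $\sum_qa_{q\pi(q)}$ is at most $\frac1{p-1}\sum_{q,r}\|a_{qr}\|^2$.

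### A.1 Chains

Both lower bounds use the following lemma, in which $\gamma>0$ is arbitrary.

**Lemma 4.** *Let $\psi_0,\dots,\psi_N$ be orthonormal, with $1\le N\le\frac14\sqrt{\gamma\kappa}$, and put $\psi=\sum_l\psi_l$. Suppose that $b=\psi_0$, that $\psi^\top H\psi\le\lambda$, and that $w^\top Hw\ge\gamma\sum_{l=1}^N\langle\psi_l-\psi_{l-1},w\rangle^2$ for all $w$. Then*
$$
\min f\le-\frac1{2\lambda(N+2)},\qquad f(w)\ge-\frac1{32\lambda N}-\langle\psi_N,w\rangle+\frac\lambda2\|w\|^2 .
$$

*Proof.* We have $f(t\psi)\le\frac12\lambda(N+2)t^2-t$. Minimizing over $t$ gives the first bound.

For the second, put $s_l=\langle\psi_l-\psi_{l-1},w\rangle$, so that $-\langle b,w\rangle=\sum_ls_l-\langle\psi_N,w\rangle$. Substitute this in (2), and use $\frac\gamma2s_l^2+s_l\ge-\frac1{2\gamma}$ and $\frac N{2\gamma}\le\frac1{32\lambda N}$. ∎

**Proof of Proposition 3.** Let $N$ be the largest even integer at most $\frac14\sqrt{\kappa/8}$. Give each feature group $N+1$ coordinates, with standard basis $\psi_0,\dots,\psi_N$. In every group, processors $q\le p/2$ have the examples $\frac12(\psi_l-\psi_{l-1})$ for odd $l$, and the other processors have those for even $l$. These have label zero. In every group, each processor also has the example $\sqrt\lambda\psi_0$ with label $1/\sqrt\lambda$.

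Since $\|H_q\|\le\frac12+\lambda\le1$, the instance is admissible. Its objective is a sum of $p$ identical functions, one per group, each satisfying Lemma 4 with $\gamma=1/8$.

A group passes between the two halves of the ring at most twice per epoch. While it stays in one half, its largest index with nonzero state grows by at most one. After $T$ epochs with $2T+1<N$, the output therefore vanishes at index $N$ in every group. By Lemma 4 its value is at least $-p/(32\lambda N)$. Halving the error requires an expected value of at most $-p/(4\lambda(N+2))$, which is smaller. ∎

### A.2 The Hard Instance

In A.2–A.4 we use the parameters of Section 3. By the choice of $C$, we may assume that $N$ exceeds any fixed absolute constant. The next lemma lets us write a partially observed example as a function of signal plus isotropic noise.

**Lemma 5.** *There is $B\in\mathbb R^{D\times n}$ with $B^\top B=I$ and the following property. For every set $S$ of at most $n$ rows, some $V\in\mathbb R^{D\times n}$ with $V^\top V=I$ makes $\Lambda V$ agree with $B$ on the rows in $S$.*

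*Proof.* Let $\Gamma$ be a $D\times n$ standard Gaussian matrix. By (F1), $\sigma_{\min}(\Gamma)\ge8\sqrt n$ except with probability $e^{-n/2}$. A given set of $n$ rows has norm at most $5.6\sqrt n$ except with probability $e^{-6.48n}$, and there are at most $(100e)^n\le e^{5.7n}$ such sets. Fix $\Gamma$ satisfying all these bounds, and let $B=\Gamma(\Gamma^\top\Gamma)^{-1/2}$.

Let $J$ be the matrix selecting the rows in $S$. Then $\|JB\|^2\le0.49$, so $\Sigma=J\Lambda J^\top\succeq I/2$. The matrix $V_0=\Lambda J^\top\Sigma^{-1}JB$ satisfies
$$
J\Lambda V_0=JB,\qquad B^\top V_0=0,\qquad V_0^\top V_0=(JB)^\top\Sigma^{-1}JB\preceq I .
$$
Take $V=V_0+B(I-V_0^\top V_0)^{1/2}$. ∎

**Lemma 6.** *On an event $\mathcal E$ of probability at least $1-N^{-4}$, the instance is admissible and satisfies the hypotheses of Lemma 4.*

*Proof.* By construction $b=\psi_0$. Every row of (3) is orthogonal to $\psi$, so $\psi^\top H\psi=\lambda$.

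Given $R_l$, the rows of $L_l$ are independent centered Gaussians with covariance at most $I$, since $2\beta^2\le1$. By (F1), one processor's part of $L_l$ has norm at most $3\sqrt D$, except with probability $e^{-D/8}$. Each layer belongs to at most two links. If all these bounds hold, then $\|H_q\|\le\frac{18D}{36D}+\lambda\le1$.

Again by (F1), $\sigma_{\min}([Z_l,Z_l',G_l])\ge\sqrt M/2$ except with probability $e^{-D/2}$. Writing $w_l$ for layer $l$ of $w$, this gives
$$
\|L_l(w_{l-1},w_l)\|^2\ge\frac{M\beta^2}4\|B^\top w_{l-1}-R_l^\top B^\top w_l\|^2\ge\frac{M\beta^2}4\langle\psi_l-\psi_{l-1},w\rangle^2 .
$$
The last step takes the inner product with $u_{l-1}$. Sum over $l$ and divide by $36pD=36M$. The total failure probability is at most $N(pe^{-D/8}+e^{-D/2})\le N^{-4}$. ∎

### A.3 Random Rotations

Let $\mathcal U\subset\mathbb R^n$ be a fixed subspace of codimension $k\ge n/2$. Call a random $R\in SO(n)$ *diffuse off $\mathcal U$* if two conditions hold:

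- Its restriction to $\mathcal U$ is deterministic.
- In some fixed orthonormal bases, its remainder $\widetilde R:\mathcal U^\perp\to(R\mathcal U)^\perp$ has density proportional to $\exp\operatorname{tr}(F^\top\widetilde R)$ with respect to Haar measure on $SO(k)$, where $\|F\|\le n/20$.

**Lemma 7.** *(a) If $R$ is diffuse off $\mathcal U$, then for every $x$,*
$$
\|(\mathbb ER)x\|^2\le\tfrac{15}{16}\|\Pi_{\mathcal U}x\|^2+\tfrac1{16}\|x\|^2 .
$$
*(b) Let $u=R_l\cdots R_1u_0$, where $0\le l\le N$ and the factors are independent, each diffuse off some subspace. Let $(\mathcal W_i)$ be at most $2^{p^2}$ random subspaces of dimension at most $h$, jointly independent of $u$. Then*
$$
\mathbb E\max_i\|\Pi_{\mathcal W_i}u\|^2\le\|\mathbb Eu\|^2+3N^{-4}.
$$

*Proof.* (a) For antisymmetric $A$, Haar measure is invariant under $\widetilde R\mapsto\widetilde Re^{tA}$. Differentiating at $t=0$ gives
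$$
\mathbb E\big[\widetilde RA+\operatorname{tr}(F^\top\widetilde RA)\widetilde R\big]=0 .
$$
Multiply on the right by $A$, and sum over $A=e_ie_j^\top-e_je_i^\top$ with $i<j$. Since $\sum A^2=-(k-1)I$ and $\sum\operatorname{tr}(YA)A=Y^\top-Y$ for every $Y$, we obtain
$$
(k-1)\,\mathbb E\widetilde R=F-\mathbb E[\widetilde RF^\top\widetilde R].
$$
Hence $\|\mathbb E\widetilde R\|\le2\|F\|/(k-1)\le1/4$. The images of $\mathcal U$ and $\mathcal U^\perp$ under $\mathbb ER$ are orthogonal, which proves (a).

(b) Along the geodesic $\widetilde Re^{tA}$, the log-density has second derivative $\operatorname{tr}(F^\top\widetilde RA^2)$ at $t=0$. Its absolute value is at most $\|F\|\|A\|_{\rm F}^2$. Since $\frac{k-2}4-\frac n{20}\ge\frac n{20}$, (F2) shows that $(R_j-\mathbb ER_j)x$ is $(20/n)$-subgaussian for every unit vector $x$.

Write $u_j=R_ju_{j-1}$. By independence,
$$
u_j-\mathbb Eu_j=(R_j-\mathbb ER_j)u_{j-1}+(\mathbb ER_j)(u_{j-1}-\mathbb Eu_{j-1}).
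$$
Condition on $u_{j-1}$ and use $\|\mathbb ER_j\|\le1$. By induction, $\xi=u-\mathbb Eu$ is $\nu$-subgaussian with $\nu=20N/n$.

For a fixed projection $\Pi$ of rank at most $h$, and an independent standard Gaussian vector $g$,
$$
\mathbb Ee^{\|\Pi\xi\|^2/(4\nu)}=\mathbb Ee^{\langle\Pi g,\xi\rangle/\sqrt{2\nu}}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{h/2}.
$$
Condition on the subspaces, sum over them and apply Jensen's inequality. This gives
$$
\mathbb E\max_i\|\Pi_{\mathcal W_i}\xi\|^2\le4\nu(h+p^2)=N^{-8}.
$$
The claim follows from $\|\Pi u\|\le\|\mathbb Eu\|+\|\Pi\xi\|$ and $\|\mathbb Eu\|\le1$. ∎

### A.4 Proof of Theorem 1

Fix the method's random seed. Divide its run into *windows* of $\lfloor p/200\rfloor$ inner iterations. Within a window, a processor touches at most $\frac p{200}\cdot\frac{2D}p=n$ features of each layer.

We answer each block product by revealing more than was requested. For every link, dropping the index $l$, we maintain subspaces $\mathcal A\subset\mathbb R^M$, $\mathcal N\subset\mathbb R^D$ and $\mathcal U\subset\mathbb R^n$, initially zero. We reveal
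$$
Z^\top,Z'^\top,G^\top\ \text{on }\mathcal A,\qquad Z,Z'\ \text{on }\mathcal N,\qquad G,R\ \text{on }\mathcal U .
$$
Pad the queried vector with zeros, and enlarge the subspaces as follows.

- For a product with a block, let $v,v'$ be the parts of the vector in layers $l-1$ and $l$. Add $\Lambda v,\Lambda v'$ to $\mathcal N$, and add $B^\top v,R^\top B^\top v'$ to $\mathcal U$.
- For a product with a transposed block, let $\alpha$ be the part of the vector on the rows of the link. Add $\alpha$ to $\mathcal A$, and add $G^\top\alpha$ to $\mathcal U$.

By (3), the revealed information determines the answer. At all times $\dim\mathcal N,\dim\mathcal U\le2Q$. Also, $\mathcal A$ is spanned by vectors that are each supported on one processor's rows.

Let $\mathcal G_t$ denote the information revealed in the first $t$ windows. Given $\mathcal G_t$, the remainders
$$
\Pi_{\mathcal A^\perp}Z\Pi_{\mathcal N^\perp},\qquad\Pi_{\mathcal A^\perp}Z'\Pi_{\mathcal N^\perp},\qquad\Pi_{\mathcal A^\perp}G\Pi_{\mathcal U^\perp},\qquad R|_{\mathcal U^\perp} \tag{6}
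$$
of all links are mutually independent. The first three are standard Gaussian on the indicated subspaces, and the last is Haar distributed.

This follows by induction on the revelations. Each one multiplies a single matrix, or its transpose, by a vector determined by the past. In suitable bases it exposes at most one row or column of one remainder, and the rest of that remainder is again Gaussian or Haar.

A *pattern* $s$ lists at most $\lfloor p/200\rfloor$ blocks for each processor. There are at most $2^{p^2}$ patterns. The key step is that the rotations stay diffuse even when all blocks of a pattern are revealed completely.

**Lemma 8.** *For every $t$ and every fixed pattern $s$, there are a $\sigma$-field $\mathcal H^s\supset\mathcal G_t$, an event $\mathcal K^s\in\mathcal H^s$ of probability at least $1-2Ne^{-n/2}$, and $\mathcal H^s$-measurable subspaces $\mathcal U_l^s$, such that:*

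1. *The blocks in $s$ are $\mathcal H^s$-measurable.*
2. *The links are independent given $\mathcal H^s$.*
3. *Each $\mathcal U_l^s$ has dimension at most $h$, and is determined by $\mathcal G_t$ and link $l$.*
4. *On $\mathcal K^s$, the law of each $R_l$ given $\mathcal H^s$ is diffuse off $\mathcal U_l^s$.*

*Proof.* Consider one link. Let $V_q,V_q'$ be given by Lemma 5 for the features that $s$ assigns to processor $q$ in the link's two layers. First enlarge $\mathcal U$ to
$$
\mathcal U^s=\mathcal U+\sum_qV_q^\top\mathcal N+R^\top\sum_qV_q'^\top\mathcal N ,
$$
revealing the products with $R^\top$ that this requires, and revealing $G$ and $R$ on $\mathcal U^s$. The dimension is at most $2Q+4pQ\le h$, which gives property 3. Statement (6) still holds with $\mathcal U^s$ in place of $\mathcal U$. The enlargement ensures that
$$
V_q(\mathcal U^s)^\perp\subset\mathcal N^\perp,\qquad V_q'(R\,\mathcal U^s)^\perp\subset\mathcal N^\perp . \tag{7}
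$$

Choose an orthonormal basis of $\mathcal A^\perp$ in which each vector is supported on one processor's rows. For a basis vector $\alpha$ belonging to processor $q$, put $z=Z^\top\alpha$, $z'=Z'^\top\alpha$ and $g=G^\top\alpha$. Reveal
$$
\xi=z+\beta V_qg,\qquad\xi'=z'-\beta V_q'Rg .
$$
Doing so for all basis vectors and all links defines $\mathcal H^s$. For each link we have added only a function of that link and $\mathcal G_t$, so property 2 holds.

We have $L^\top\alpha=(\Lambda z+\beta Bg,\ \Lambda z'-\beta BRg)$. By Lemma 5, this agrees with $(\Lambda\xi,\Lambda\xi')$ on the features assigned to $q$. For $\alpha\in\mathcal A$, the whole vector $L^\top\alpha$ was already known. This proves property 1.

It remains to find the conditional law of $\widetilde R$. The component of $\xi$ orthogonal to $V_q(\mathcal U^s)^\perp$ is the corresponding component of $z$ plus a known vector. The analogous statement holds for $\xi'$. By (6) and (7), these components are independent of $\widetilde R$ and of the remaining components. In orthonormal coordinates, and after a change of sign, the remaining components are
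$$
a=\zeta+\beta\tilde g,\qquad a'=\zeta'+\beta\widetilde R\tilde g .
$$
Here $\zeta,\zeta',\tilde g$ are standard Gaussian vectors of dimension $k=n-\dim\mathcal U^s$. They are mutually independent, also across basis vectors, and independent of $\widetilde R$.

Write $\theta=\beta^2$. Given $\widetilde R$, the covariance of $(a,a')$ and its inverse are
$$
\begin{pmatrix}(1+\theta)I&\theta\widetilde R^\top\\ \theta\widetilde R&(1+\theta)I\end{pmatrix},\qquad
\frac1{1+2\theta}\begin{pmatrix}(1+\theta)I&-\theta\widetilde R^\top\\ -\theta\widetilde R&(1+\theta)I\end{pmatrix}.
$$
The determinant does not depend on $\widetilde R$. By Bayes' rule, the conditional density of $\widetilde R$ is proportional to $\exp\operatorname{tr}(F^\top\widetilde R)$, where
$$
F=\frac\theta{1+2\theta}\sum_\alpha a'a^\top .
$$

To bound $F$, write
$$
a=\sqrt{1+\theta}\,g_0,\qquad a'=\frac\theta{1+\theta}\widetilde Ra+\sqrt{\frac{1+2\theta}{1+\theta}}\,g_1,
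$$
with $g_0,g_1$ independent standard Gaussian vectors. Stack these as the rows of matrices $\Gamma_0,\Gamma_1$, which have at most $M$ rows and $n$ columns. Then
$$
\sum_\alpha a'a^\top=\theta\widetilde R\,\Gamma_0^\top\Gamma_0+\sqrt{1+2\theta}\;\Gamma_1^\top\Gamma_0 .
$$
Apply (F1) to $\Gamma_0$, and then to the restriction of $\Gamma_1^\top$ to the range of $\Gamma_0$. Except with probability $2e^{-n/2}$, their norms are at most $3\sqrt M$ and $3\sqrt n$. Since $\theta\sqrt{M/n}=1/200$,
$$
\|F\|\le9\theta^2M+9\theta\sqrt{Mn}\le n/20 .
$$
Let $\mathcal K^s$ be the event that $\|F\|\le n/20$ for every link. ∎

We measure the method's progress by $a_l(t)=\mathbb E\,\big\|\mathbb E[u_l\mid\mathcal G_t]\big\|^2$.

**Lemma 9.** *For all $0\le l\le N$ and $t\ge0$, we have $a_l(t)\le8^t2^{-l}+12tN^{-4}$.*

*Proof.* Let $\mathbf s$ be the random pattern used in window $t+1$. By Lemma 8(1), $\mathcal H^s$ lets us replay this window until the method selects a block outside $s$. Hence $\{\mathbf s=s\}\in\mathcal H^s$, and on this event all vectors queried in the window are $\mathcal H^s$-measurable. Define
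$$
m_l=\sum_s\mathbf 1\{\mathbf s=s\}\,\mathbb E[u_l\mid\mathcal H^s],\qquad v_l=\mathbb E\|m_l\|^2 .
$$
The event $\mathcal K^{\mathbf s}$ fails with probability at most $2^{p^2}\cdot2Ne^{-n/2}\le N^{-4}$. With $\delta=4N^{-4}$, we claim that for $l\ge1$,
$$
v_l\le\tfrac{15}{16}a_{l-1}(t)+\tfrac1{16}v_{l-1}+\delta, \tag{8}
$$
$$
a_l(t+1)\le v_{l-1}+\delta. \tag{9}
$$

For (8), conditional independence gives $m_l=\mathbb E[R_l\mid\mathcal H^s]\,m_{l-1}$ on $\{\mathbf s=s\}$. Lemma 7(a) therefore yields
$$
v_l\le\tfrac{15}{16}\mathbb E\|\Pi_{\mathcal U_l^{\mathbf s}}m_{l-1}\|^2+\tfrac1{16}v_{l-1}+N^{-4}.
$$
By Jensen's inequality, the expectation on the right is at most $\mathbb E\max_s\|\Pi_{\mathcal U_l^s}u_{l-1}\|^2$. Given $\mathcal G_t$, the family $(\mathcal U_l^s)_s$ depends only on link $l$, and so is independent of $u_{l-1}$. By (6), the rotations are conditionally diffuse with $F=0$. Lemma 7(b) bounds the expected maximum by $a_{l-1}(t)+3N^{-4}$, proving (8).

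For (9), let $\mathcal U_l^+$ be the subspace $\mathcal U$ of link $l$ after window $t+1$. A Haar remainder has mean zero, so (6) gives
$$
\mathbb E[u_l\mid\mathcal G_{t+1}]=R_l\,\Pi_{\mathcal U_l^+}\,\mathbb E[u_{l-1}\mid\mathcal G_{t+1}].
$$
Thus $a_l(t+1)\le\mathbb E\|\Pi_{\mathcal U_l^+}u_{l-1}\|^2$. The subspace $\mathcal U_l^+$ is a function of link $l$ and the queried vectors. On $\{\mathbf s=s\}$ it is therefore independent of $u_{l-1}$ given $\mathcal H^s$. Apply Lemma 7(b) conditionally on $\mathcal H^s$ when $\mathcal K^s$ holds, and use the bound 1 otherwise. Summing over $s$ proves (9).

Finally, we show $a_l(t)\le8^t2^{-l}+3t\delta$ by induction on $t$. It holds at $t=0$, since $a_0(0)=1$ and $a_l(0)=0$ for $l\ge1$. Assume it holds at $t$. Starting from $v_0=1$, induction on $l$ in (8) gives
$$
v_l\le4\cdot8^t2^{-l}+(3t+2)\delta .
$$
Now (9) gives the bound at $t+1$ for $l\ge1$, and the case $l=0$ is trivial. ∎

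To finish, suppose the method always stops within $t=\lfloor N/6\rfloor$ windows. Its output $\hat w$ is $\mathcal G_t$-measurable, and Lemma 9 gives $a_N(t)\le2^{-N/2}+2N^{-3}$.

Let $\bar w=\hat w$ if $\|\hat w\|\le2/\lambda$, and $\bar w=0$ otherwise. In both cases $\frac\lambda2\|\hat w\|^2-\langle\psi_N,\hat w\rangle\ge-\langle\psi_N,\bar w\rangle$. Lemmas 4 and 6 now give, for large $N$,
$$
\mathbb E[\mathbf 1_{\mathcal E}f(\hat w)]\ge-\frac1{32\lambda N}-\frac2\lambda\Big(\sqrt{a_N(t)}+N^{-4}\Big)>-\frac1{16\lambda N}.
$$
This holds for every seed, and hence on average over seeds. If the method halved the error on every admissible instance, Lemma 4 would instead give
$$
\mathbb E[\mathbf 1_{\mathcal E}f(\hat w)]\le-\frac{\Pr(\mathcal E)}{4\lambda(N+2)}\le-\frac1{8\lambda N},
$$
a contradiction.

A window lasts at least $1/400$ of an epoch, and $N=\Theta(\sqrt\kappa/p^{1/4})$. The dimensions are $d=(N+1)D$ and $m=p(ND+1)$, as required. ∎

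### A.5 Proof of Theorem 2

**Lemma 10.** *For $\tau\le p$, the estimate (4) satisfies $\mathbb E\widehat H=H$ and $\mathbb E\|\widehat Hv-Hv\|^2\le6p\|v\|^2/\tau^2$.*

*Proof.* The families $(C_q)$ and $(C_q')$ are independent, and each member has mean $I$. This gives unbiasedness.

Given $(C_q)$, (F3) bounds the variance of $\widehat Hv$ by $\frac2{p\tau}\sum_q\|H_qC_qv\|^2$. Since $\mathbb E\|C_qv\|^2\le(1+p/\tau)\|v\|^2$, the mean of this bound is at most $\frac2\tau(1+\frac p\tau)\|v\|^2$.

The conditional mean of $\widehat Hv$ is $\frac1\tau\sum_k\sum_qH_q\Pi_{\pi_k(q)}v$. By (F3), its variance is at most $\frac2\tau\|v\|^2$. Add the two bounds and use $\tau\le p$. ∎

Write $\|x\|_W^2=x^\top Wx$. A *$\mu$-solver* is a random linear map $\mathcal S$ whose mean is a polynomial in $H$ and which satisfies
$$
\mathbb E\|\mathcal Sb-W^{-1}b\|_W^2\le\tfrac14\|W^{-1}b\|_W^2\quad\text{for all }b,\qquad W=H+\mu I. \tag{10}
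$$

**Lemma 11.** *$\mathrm{Solve}(\mu,\cdot)$ is a $\mu$-solver.*

*Proof.* We use induction on the depth of the recursion. For $\mu\ge1$, the spectrum of $W/(1+\mu)$ lies in $[\frac12,1]$, which gives (10).

For $\mu<1$, let $\mathcal S$ be the $K\mu$-solver called in step 4. All updates are linear and use fresh randomness. The output is therefore linear in $b$, with mean a polynomial in $H$. It remains to prove (10).

Put $W_+=H+K\mu I$ and $\bar{\mathcal S}=\mathbb E\mathcal S$. Jensen's inequality and (10) give $\frac12W_+^{-1}\preceq\bar{\mathcal S}\preceq\frac32W_+^{-1}$. Define $|x|^2=x^\top\bar{\mathcal S}^{-1}x$. Since $W\preceq W_+\preceq KW$,
$$
\frac1{2K}|x|^2\le\|x\|_W^2\le\frac32|x|^2. \tag{11}
$$
Let $w^*=W^{-1}b$, $e(x)=\frac12\|x-w^*\|_W^2$ and $\Delta=e(0)$. We use the potential
$$
\Phi=e(w)+\frac1{4K}|z-w^*|^2,
$$
which is initially at most $2\Delta$.

Condition on the current iterates, and denote the next ones by $w^+,z^+$. Put $r=Wv-b=\nabla e(v)$, so that $\mathbb Eg=\bar{\mathcal S}r$. Lemma 10 and the choice of $\tau$ give $\mathbb E\|\widehat Hv-Hv\|^2\le\mu^2\|v\|^2/400$. By (10), $\mathbb E|\mathcal Sx|^2\le\frac92\|x\|^2_{W_+^{-1}}$ for every $x$. Consequently
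$$
\mathbb E|g|^2\le\frac92\Big(\|r\|^2_{W_+^{-1}}+\frac{\mu\|v\|^2}{400K}\Big)\le9\,r^\top\bar{\mathcal S}r+\frac{81\rho}{400}\|v\|_W^2. \tag{12}
$$

Expanding the two updates, and using (11) and convexity of $|\cdot|^2$, we find
$$
\mathbb Ee(w^+)\le e(v)-\tfrac19r^\top\bar{\mathcal S}r+\tfrac1{108}\mathbb E|g|^2,
$$
$$
\frac{\mathbb E|z^+-w^*|^2}{4K}\le\frac{(1-\rho)|z-w^*|^2+\rho|v-w^*|^2}{4K}-\rho\langle r,(1-\rho)z+\rho v-w^*\rangle+\tfrac1{324}\mathbb E|g|^2 .
$$
Since $\rho(z-v)=v-w$, the inner-product term, with its sign, equals $(1-\rho)\langle r,w-v\rangle+\rho\langle r,w^*-v\rangle$. By convexity and (11), this is at most
$$
(1-\rho)e(w)-e(v)-\frac\rho{4K}|v-w^*|^2 .
$$
Add the two inequalities and apply (12), noting that $\frac1{108}+\frac1{324}=\frac1{81}$. The result is
$$
\mathbb E\Phi^+\le(1-\rho)\Phi+\frac\rho{400}\|v\|_W^2 .
$$

By (11), $\|v-w^*\|_W\le(1+\rho\sqrt{3K})\sqrt{2\Phi}\le1.1\sqrt{2\Phi}$. Hence $\|v\|_W^2\le4\Delta+5\Phi$. Taking full expectations, $\mathbb E\Phi\le2\Delta$ implies
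$$
\mathbb E\Phi^+\le(1-\rho)\mathbb E\Phi+\rho\Delta/8\le2\Delta .
$$
After $\lceil3/\rho\rceil$ steps, $\mathbb Ee(w)\le(2e^{-3}+\frac18)\Delta\le\Delta/4$, which is (10). ∎

Let $t(\mu)$ be the number of inner iterations used by $\mathrm{Solve}(\mu,\cdot)$. It is zero for $\mu\ge1$. Otherwise,
$$
t(\mu)\le55\sqrt K\,\Big(t(K\mu)+2\min\{p,\ 80\sqrt p/\mu\}\Big).
$$
For $\mu\ge p^{-1/2}$ we have $K=110^2$, so $55\sqrt K=K/2$. Induction gives $t(\mu)\le160\cdot110^2\sqrt p/\mu=O(p)$. For $\mu<p^{-1/2}$ we have $K\mu=p^{-1/2}$, so $t(\mu)=O(p\sqrt K)$. In both cases,
$$
t(\lambda)=O\big(p\,(1+\sqrt\kappa/p^{1/4})\big).
$$
Each step of (5) takes $t(\lambda)+2p$ inner iterations, and by Lemma 11 it divides the expected error by at least 4. Thus $\lceil\log_4(1/\epsilon)\rceil$ steps suffice. ∎
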